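# Universality of Linear Inequalities for M♮-convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

M-convex functions on generalized polymatroids, now called M♮-convex functions, are defined by an exchange axiom which is a disjunction of linear inequalities. We determine how complicated its linear consequences can be. An inequality $\sum_x a_xf(x)\ge0$ is called valid if every M♮-convex function satisfies it at every scale, that is, with $f(Nx)$ in place of $f(x)$ for each positive integer $N$. For rational linear forms $A_1,\dots,A_k$ in the values of $f$, consider the cone of all $c$ such that $\sum_ic_iA_i\ge0$ is valid. We prove that, in three or more variables, a pointed cone arises in this way if and only if it is the intersection of a computable sequence of rational half-spaces. In one or two variables exactly the rational polyhedral cones arise. It follows that validity is undecidable in three variables, even for a fixed set of evaluation points, and that best constants can be uncomputable. All counterexamples that the proof needs are minimum-cost flow functions with four terminals.

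**Keywords:** M-convex function, generalized polymatroid, exchange axiom, linear inequality, undecidability.

## 1 Introduction

Many nonlinear problems in discrete optimization can be solved greedily because their objective functions have an exchange property. Murota [9] formulated this property for functions on base polyhedra. Murota and Shioura [12] carried it over to generalized polymatroids and studied the layers $\{x\mid x(V)=k\}$ of the resulting functions.

Let $V=\{1,\dots,n\}$, let $\chi_u$ be the $u$th unit vector, and put $\chi_0=0$. A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain is M-convex on a g-polymatroid, or *M♮-convex*, if it satisfies

**(MG-EXC)** $\forall x,y\in\operatorname{dom}f$, $\forall u\in\operatorname{supp}^+(x-y)$, $\exists v\in\operatorname{supp}^-(x-y)\cup\{0\}$ such that
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

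Minimum-cost flow functions are basic examples [12]. On $\{0,1\}^V$, the negatives of M♮-convex functions are the gross substitutes valuations [3].

The axiom does not say which $v$ works, and M♮-convexity is not preserved by addition. It does imply linear inequalities, such as convexity along lines and supermodularity. These pass to sums and expectations of M♮-convex functions, and they hold for steps of any length. It is therefore natural to ask for a description of all such inequalities. This paper shows that, from three variables on, they are as complicated as computability allows.

A *linear form on* $\mathbf Z^n$ is a finite sum $A(f)=\sum_xa_xf(x)$ over points $x\in\mathbf Z^n$. It is *rational* if its coefficients are. Put $f[N](x)=f(Nx)$. We call $A$ *valid* if

**(VAL)** $A(f[N])\ge0$ for every integer $N\ge1$ and every M♮-convex $f$ that is finite at the points involved.

For rational forms $A=(A_1,\dots,A_k)$, define
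$$\operatorname{Val}(A)=\Big\{c\in\mathbf R^k\ \Big|\ \sum_ic_iA_i\text{ is valid}\Big\}.$$
A cone $P\subseteq\mathbf R^k$ is *effectively closed* if
$$P=\{c\mid\langle c,v_j\rangle\ge0\ \ (j=1,2,\dots)\}\tag{1}$$
for a computable sequence of rational vectors $v_j$. It is *pointed* if it contains no line.

**Theorem 1.1** *Let $n\ge3$, and let $P\subseteq\mathbf R^k$ be a pointed cone. Then $P=\operatorname{Val}(A)$ for some rational linear forms $A_1,\dots,A_k$ on $\mathbf Z^n$ if and only if $P$ is effectively closed.*

*When $P$ is effectively closed and $n=3$, the forms can be chosen with the following further properties.*

*(i) If $c\in P$, then $\sum_ic_iA_i(F)\ge0$ for every M♮-convex function $F:\mathbf R^3\to\mathbf R$ in real variables.*

*(ii) If $c\notin P$, then $\sum_ic_iA_i(f[N])<0$ for some $N$ and some minimum-cost flow function $f$ of a network with three sources and one sink.*

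The number three cannot be lowered.

**Theorem 1.2** *For $n\in\{1,2\}$, the cones $\operatorname{Val}(A)$ are exactly the rational polyhedral cones, and the validity of a rational form is decidable.*

Theorem 1.2 is an easy consequence of the known fact that M♮-concave functions in two variables are described by linear inequalities, as are the hives of Knutson and Tao [5]; see Danilov and Koshevoy [2]. On a fixed finite domain in higher dimension, the functions form a finite union of polyhedral cones. Balkanski and Paes Leme [1] studied this union on the unit cube. Theorem 1.1 concerns all scales at once, and it reflects the failure of M♮-convexity to be preserved by $f\mapsto f[N]$ (see [11]).

The closest results known to us lie in other areas. Hatami and Norine [4] proved that linear inequalities between graph homomorphism densities are undecidable. Li [6] proved the undecidability of conditional information inequalities, and the unconditional case is treated in [15]. In [16], computations are encoded by Minkowski sums of plane convex sets. We borrow from [4] the strategy of replacing hypotheses by a penalty term. The use of shift equations with nonnegative unknowns to simulate machines has a precedent in Lohrey and Steinberg [7]. Theorem 1.1 goes beyond undecidability, since it identifies all the pointed cones that occur.

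The proof starts from the layer structure. If an M♮-convex function is affine on the middle layer of a suitable box, its slopes along one edge are obtained by merging its slopes along two others. This gives addition of measures, from which we build translation of measures and then counter machines. A valid inequality must hold also for functions that violate the intended equations. Hence every step requires an error bound that is linear in the function and independent of the length of the computation.

Section 2 gives consequences of Theorem 1.1. Section 3 treats flat layers, and Section 4 derives equations between measures from them. Section 5 completes the proof. The network construction and the proof of Theorem 1.2 are in the Appendix.

## 2 Examples of Cones of Valid Inequalities

In this section $n=3$.

**Example 2.1 (Undecidability)** Let $h_1,h_2,\dots$ be a computable enumeration of an undecidable set $H$ of integers, and put $v_j=(1,h_j,h_j^2)$. These vectors span $\mathbf R^3$, so the cone (1) is pointed. For an integer $t$ and $c=(2t^2-1,-4t,2)$ we have $\langle c,v_j\rangle=2(t-h_j)^2-1$. Hence there are three fixed rational forms such that
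$$(2t^2-1)A_1-4tA_2+2A_3\ \text{ is valid}\iff t\notin H.$$
Thus validity is undecidable even when the evaluation points are fixed. By (i) and (ii) of Theorem 1.1, the same holds for functions in real variables and for four-terminal flow functions.

**Example 2.2 (Best constants)** For a real number $\theta$, the following are equivalent:

(a) there are rational forms $A_1,A_2$ such that $tA_1-A_2$ is valid exactly when $t\ge\theta$;

(b) $\theta$ is the supremum of a computable sequence of rationals $r_j$.

Given (b), apply Theorem 1.1 to the vectors $(0,-1)$ and $(1,r_j)$. Given (a), Lemma 5.3 below provides a computable sequence $(b_j,a_j)$ such that $t\ge\theta$ is equivalent to $tb_j\ge a_j$ for all $j$. Then $\theta=\sup\{a_j/b_j\mid b_j>0\}$. In particular, $\pi$ is a best constant, and so is the uncomputable halting probability of a universal prefix-free machine.

**Example 2.3 (Positivity cones)** The positive semidefinite cone and the copositive cone are pointed. So is the cone of nonnegative polynomials of bounded degree in a fixed number of variables. Each is effectively closed, by evaluation at rational points. Hence each equals $\operatorname{Val}(A)$ for suitable forms on $\mathbf Z^3$.

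**Example 2.4 (Stochastic order)** The coefficients of a valid form sum to zero. A nonzero form with this property is a positive multiple of a difference of two expectations. By Example 2.1, it is undecidable whether two given finitely supported rational distributions on $\mathbf R^3$ satisfy $\mathbf E\,F(\xi)\le\mathbf E\,F(\xi')$ for every M♮-convex $F:\mathbf R^3\to\mathbf R$.

## 3 Flat Layer Structure

A closed proper convex function $F$ on $\mathbf R^V$ is called M♮-convex if its lift $\tilde F$ to the hyperplane $x_0=-x(V)$ has the following property. For $x,y\in\operatorname{dom}\tilde F$ and $u\in\operatorname{supp}^+(x-y)$, there is $v\in\operatorname{supp}^-(x-y)$ such that
$$\tilde F(x)+\tilde F(y)\ge\tilde F(x-\alpha(\chi_u-\chi_v))+\tilde F(y+\alpha(\chi_u-\chi_v))$$
for all sufficiently small $\alpha\ge0$. Here the unit vectors are those of $\mathbf R^{V\cup\{0\}}$.

For a compact box $Q$, let $\mathcal M(Q)$ be the set of such functions that have domain $Q$ and are Lipschitz on it. The exchange property is clearly preserved by restriction to a box and by addition of an affine function. It is also preserved by permuting coordinates and by the substitutions $x\mapsto z+\lambda x$ with $\lambda\ne0$.

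We use the following known facts. See [10, Chapter 6] for (F1) and (F2), and [13, 14] for (F3) and (F4).

**(F1)** On $\mathbf Z^V$, M♮-convexity is preserved by restriction to a box meeting the domain. For a bounded domain it is also preserved by infimal convolution with $\lambda\|\cdot\|_1$, $\lambda\ge0$. Taking $\lambda$ large, we see that $f$ agrees on any finite subset of $\operatorname{dom}f$ with a finite-valued M♮-convex function.

**(F2)** An M♮-convex function with domain $Q\cap\mathbf Z^V$, where $Q$ is an integral box, extends to a member of $\mathcal M(Q)$.

**(F3)** Every $F\in\mathcal M(Q)$ is supermodular: $F(x)+F(y)\le F(x\vee y)+F(x\wedge y)$.

**(F4)** The conjugate $g(p)=\max_x\{\langle p,x\rangle-F(x)\}$ of $F\in\mathcal M(Q)$ satisfies
$$g(p)+g(q)\ge g((p-\alpha\mathbf 1)\vee q)+g(p\wedge(q+\alpha\mathbf 1))\qquad(\alpha\ge0).$$

### 3.1 Slope measures

All measures below are nonnegative, finite and compactly supported on $\mathbf R$. We write $\delta_s$ for the unit mass at $s$, and $\mu^s$ for the translate of $\mu$ by $s$.

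The *slope measure* of a Lipschitz convex function on an interval is the image of Lebesgue measure under its derivative. For $\mu$ of mass $L$, let $\Phi_\mu$ be the convex function on $[0,L]$ with slope measure $\mu$ and $\Phi_\mu(0)=0$. Its conjugate is
$$\hat\mu(\theta)=\int(\theta-t)^+\,d\mu(t),$$
which is linear in $\mu$. For measures of equal mass, put
$$\|\mu-\nu\|=\sup|\hat\mu-\hat\nu|=\max|\Phi_\mu-\Phi_\nu|.$$
The two expressions agree because conjugation preserves uniform distance. This norm depends only on the signed measure $\mu-\nu$, so common summands may be cancelled.

**Lemma 3.1** *Let $\mu$ and $\nu$ have mass $L$.*

*(i) $\|\mu^s-\nu^s\|=\|\mu-\nu\|$ and $\|\mu^s-\mu\|\le L|s|$. Reflecting both measures in the origin at most doubles $\|\mu-\nu\|$.*

*(ii) If $\mu\ge a\delta_s$, $\nu\ge b\delta_t$ and $a+b\ge L+1$, then $|s-t|\le2\|\mu-\nu\|$.*

**Proof.** Translation adds $sk$ to $\Phi_\mu(k)$, and reflection replaces it by $\Phi_\mu(L-k)-\Phi_\mu(L)$. This gives (i). In (ii), there is an interval of length one on which $\Phi_\mu$ has slope $s$ and $\Phi_\nu$ has slope $t$. ∎

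Let $F\in\mathcal M(Q)$ with $Q\subseteq\mathbf R^3$. A *track* is a segment $C\times\{y\}\subseteq Q$, where $C=[a,b]$ is an interval on one axis and $y$ fixes the other two coordinates. Let $\mu(C,y)$ be the slope measure of $F$ on it. For $y\le y'$, define the *slide defect*
$$\Delta(C;y,y')=F(b,y')-F(a,y')-F(b,y)+F(a,y).$$
By (F3), the function $\Phi_{\mu(C,y')}-\Phi_{\mu(C,y)}$ is nondecreasing, and it runs from $0$ to $\Delta(C;y,y')$. Hence
$$\|\mu(C,y')-\mu(C,y)\|=\Delta(C;y,y').\tag{2}$$

The next lemma is the only place where the error analysis needs more than convexity and supermodularity.

**Lemma 3.2** *Let $Q=[0,L_1]\times[0,L_2]\times[0,L]$, where $L_1>0$, $L_2\ge0$ and $L=L_1+L_2$. For $F\in\mathcal M(Q)$, let $\mu_1,\mu_2,\mu_3$ be the slope measures on the three edges at the origin, and put*
$$D_1=F(0,0,L)+F(L_1,0,L_2)+F(0,L_2,L_1)+F(L_1,L_2,0)-4F(L_1/2,L_2/2,L/2),$$
$$D_2=F(L_1,L_2,0)+F(0,0,0)-F(L_1,0,0)-F(0,L_2,0).$$
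*Then $D_1,D_2\ge0$, and $\|\mu_1^s+\mu_2^t-\mu_3\|\le D_1+D_2$ for some $s,t\in\mathbf R$.*

The five points in $D_1$ are the vertices and the center of the layer $x(V)=L$.

**Proof.** Subtract from $F$ an affine function supporting it at the center of $Q$. This translates each $\mu_i$ and does not change $D_1$ or $D_2$. Now $F\ge0$, and $F$ vanishes at the center. Hence $D_1\ge0$, and $F\le D_1$ at the four vertices of the layer. Put
$$g_{12}(\theta)=\max_{x_3=0}\{\theta x(V)-F(x)\},\qquad g_3(\theta)=\max_{x_1=x_2=0}\{\theta x(V)-F(x)\}.$$

We claim that $|g_{12}-g_3|\le D_1$. For $\theta\ge0$, both values lie in $[\theta L-D_1,\theta L]$. For $\theta<0$, apply (F4) with $p=0$, $q=(\theta,\theta,-\lambda)$ and $\alpha=-\theta$, where $\lambda$ is large. Since $g(0)=0$ and $F$ is Lipschitz, we obtain
$$g_{12}(\theta)\ge g(\theta,\theta,\theta)+g_{12}(0)\ge g_3(\theta)-D_1.$$
The choice $q=(-\lambda,-\lambda,\theta)$ gives $g_3(\theta)\ge g_{12}(\theta)-D_1$ in the same way.

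By (F3),
$$0\le F(x_1,x_2,0)-F(x_1,0,0)-F(0,x_2,0)+F(0)\le D_2.$$
Thus $g_{12}$ is within $D_2$ of $\hat\mu_1+\hat\mu_2-F(0)$. Since $g_3=\hat\mu_3-F(0)$, the assertion follows. ∎

### 3.2 Diagrams

We now place many instances of Lemma 3.2 in one function of three variables.

A *diagram* consists of finitely many *blocks* and *relations*. A block $B$ has a positive integer length $L_B$ and a list of *flat intervals* in $[0,L_B]$, which have integer endpoints and disjoint interiors. A relation is a tuple $(B_1,\dots,B_r;B)$ of blocks with $r\ge2$ and $\sum_jL_{B_j}=L_B$. Repetitions are allowed.

A *filling* assigns to each block a measure $\mu_B$ of mass $L_B$ such that $\Phi_{\mu_B}$ is affine on each flat interval. It has *error* $e$ if, for every relation, there are numbers $t_j$ with
$$\Big\|\sum_j\mu_{B_j}^{t_j}-\mu_B\Big\|\le e.$$
It is *exact* if it has error zero and each measure consists of finitely many atoms of rational mass.

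A *reading* is a rational linear combination of values $\Phi_{\mu_B}(k)$, $k\in\mathbf Z$, that is unchanged when any single $\mu_B$ is translated.

Constants implied by $O(\cdot)$ depend only on the finite structure under discussion: here a diagram and its readings, later a system or a machine.

**Theorem 3.3** *Suppose we are given a diagram and finitely many readings $\rho$. Then there are an integral box $Q\subseteq\mathbf R^3$ and rational linear forms $D$ and $E_\rho$, in values at half-integral points of $Q$, with the following properties.*

*(i) Every $F\in\mathcal M(Q)$ has $D(F)\ge0$. Moreover, there is a filling with error $O(D(F))$ for which $|E_\rho(F)-\rho|=O(D(F))$ for each $\rho$.*

*(ii) For every exact filling there are an even $N$ and a minimum-cost flow function $f$, with three sources and one sink, such that $D(f[N])=0$ and $E_\rho(f[N])=N\rho$ for each $\rho$.*

**Proof.** We may assume that $r=2$ in all relations, by introducing blocks without flat intervals for partial sums.

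*Copies.* For each block $B$, take a sequence of at least four *copies* $B^1,B^2,\dots$, where $B^j$ belongs to axis $j$ modulo $3$. Each occurrence of $B$ as the $i$th entry of a relation ($i=1,2,3$) receives a copy of its own on axis $i$. These copies are *engaged*, and the others are *spare*. We make the sequence long enough that no two consecutive copies are both engaged.

Two consecutive copies form a *link*. The axis to which neither belongs is the *control axis* of the link. Note that a copy lies in at most one link with a given control axis.

*The box.* We identify each copy of $B$ with an interval of length $L_B$ on its axis. On axis $i$, starting from $0$, lay out first the engaged copies and then the spare copies. Let them end at $T_i$. Append a *control interval* $[T_i,T_i+\ell_i]$, where $\ell_i$ is the sum of the block lengths over all links with control axis $i$. Put $Q=\prod_i[0,T_i+\ell_i]$.

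The *home track* of a copy on axis $i$ is the track whose other two coordinates are $T_j$ and $T_k$.

*The form $D$.* Let $D$ be the sum of the following nonnegative terms.

(a) For each relation, consider the product of its three copies, with upper corner $z$. Take $D_1+D_2$ of Lemma 3.2 for the function $x\mapsto F(z-x)$. Also take the slide defect from each of the three edges at $z$ to the corresponding home track.

(b) For each link $C,C'$, on axes $i,j$ and with control axis $k$, consider the rectangle $C\times C'\times\{T_k+\ell_k\}$. Take $D_1$ of Lemma 3.2 for this rectangle, with $L_2=0$ and with the lower corner as origin. If $a'$ is the left end of $C'$, take the slide defects of $C$ from $(a',T_k)$ to $(a',T_k+\ell_k)$ and from $(a',T_k)$ to $(T_j,T_k)$. Do the same with $C$ and $C'$ interchanged.

(c) For each flat interval $[a,b]$ of a block $B$, take $\varphi_B(a)+\varphi_B(b)-2\varphi_B((a+b)/2)$. Here $\varphi_B(k)$ is the increment of $F$ over the first $k$ units of the home track of $B^1$.

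Define $E_\rho$ by substituting $\varphi_B(k)$ for $\Phi_{\mu_B}(k)$ in $\rho$.

*Proof of (i).* By (b), (2) and Lemma 3.2, the slope measures on the home tracks of two linked copies agree up to translation, with error $O(D(F))$. By (a), (2) and Lemmas 3.1 and 3.2, the home measures of the three copies of a relation satisfy that relation with error $O(D(F))$. Hence the slope measures of the functions $\varphi_B$ satisfy all relations with error $O(D(F))$.

Now replace $\varphi_B$ by its chord on each flat interval. The result is convex. The change is at most $D(F)$ by (c), because a concave function vanishing at both ends of an interval is at most twice its value at the midpoint. The slope measures of the new functions form the required filling.

Part (ii) is proved in Appendix A. ∎

## 4 Equations between Measures

The translations in a diagram are unknown, as they must be, since adding a linear function preserves M♮-convexity. In this section we control them by attaching a heavy atom to each measure.

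A *system* has two parameters $\varepsilon,\zeta\ge0$ and finitely many unknown probability measures on $[0,\infty)$. It has finitely many conditions of the following kinds:
$$X=\delta_0,\qquad X=Y^\varepsilon,\qquad X=Y^\zeta,\qquad X_1+\dots+X_r=Y_1+\dots+Y_r.$$
An *$e$-solution* is a choice of parameters and measures for which the two sides of each condition differ by at most $e$ in norm. A solution is *exact* if $e=0$ and all measures consist of finitely many atoms of rational mass.

**Theorem 4.1** *For every system there is a diagram, with readings $\rho_X$ and $\rho_{XY}$ for all unknowns $X,Y$, such that the following hold.*

*(i) Every filling with error $e$ yields an $O(e)$-solution with $\rho_X=\Phi_X(1)$ and $\rho_{XY}=\Phi_{X+Y}(1)+O(e)$.*

*(ii) Every exact solution yields an exact filling with $\rho_X=\Phi_X(1)$ and $\rho_{XY}=\Phi_{X+Y}(1)$.*

**Proof.** By adding a common term to both sides, we may assume $r\ge2$ in each sum. Fix an integer $m\ge3$ with $m\ge r+1$ for every $r$ that occurs.

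We build the diagram and prove (i) together. Write $\approx$ for a distance of $O(e)$. Translate each measure of the filling so that its support begins at $0$.

*Unknowns.* For each $X$, take a block $[X]$ of length $m+1$ with flat interval $[0,m]$. Its measure has the form $m\delta_0+X$, and this defines $X$. For a condition $X=\delta_0$, use the flat interval $[0,m+1]$ instead.

*Sums.* For a tuple $X_1,\dots,X_r$, take a block $B$ of length $r(m+1)$ with flat interval $[0,rm]$, and the relation $([X_1],\dots,[X_r];B)$. Writing $\mu_B=rm\delta_0+Z$, we have
$$\sum_j(m\delta_0+X_j)^{t_j}\approx rm\delta_0+Z.$$
Since $m+rm\ge r(m+1)+1$, Lemma 3.1 (ii) gives $t_j=O(e)$. Hence $Z\approx\sum_jX_j$. We impose an equation between two sums by using the same block $B$ for both. We also include such a block $[X,Y]$ for every pair of unknowns.

*Translations.* For each parameter $\sigma\in\{\varepsilon,\zeta\}$, take a block $S_\sigma$ of length $3m$ with flat intervals $[0,m]$ and $[m,3m]$. Its measure is $m\delta_0+2m\delta_\sigma$, and this defines $\sigma\ge0$. Take also blocks $U$ and $U'$, of lengths $m$ and $2m$, each flat over its whole length.

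For a condition $X=Y^\sigma$, take a block $Y^*$ of length $2m+1$ with flat interval $[0,2m]$. Take blocks $B_0$ and $B_1$, of lengths $1$ and $3m+1$, without flat intervals. Impose the relations
$$([Y],U;Y^*),\qquad(S_\sigma,B_0;B_1),\qquad([X],U';B_1),\qquad(Y^*,U;B_1).$$
As $3m\ge2m+2$, the first relation and Lemma 3.1 give $\mu_{Y^*}\approx2m\delta_0+Y$. After a common translation, the other three give
$$m\delta_0+2m\delta_\sigma+W\ \approx\ m\delta_a+2m\delta_b+X^a\ \approx\ m\delta_c+2m\delta_d+Y^d$$
for some numbers $a,b,c,d$ and a probability measure $W$.

Since $4m\ge3m+2$, Lemma 3.1 (ii) shows that $b$ and $d$ are $\sigma+O(e)$. Cancelling these atoms leaves
$$m\delta_0+W\approx m\delta_a+X^a\approx m\delta_c+Y^\sigma.$$
Since $2m\ge m+2$, the same lemma gives $a,c=O(e)$. Therefore $X\approx W\approx Y^\sigma$.

*Readings.* Put
$$\rho_X=\Phi_{\mu_{[X]}}(m+1)-(m+1)\Phi_{\mu_{[X]}}(1),$$
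$$\rho_{XY}=\Phi_{\mu_{[X,Y]}}(2m+1)-(2m+1)\Phi_{\mu_{[X,Y]}}(1).$$
These are invariant under translation and have the stated values. This proves (i).

For (ii), fill the blocks with the measures displayed above, taking $\mu_{B_0}=X$ and $\mu_{B_1}=m\delta_0+2m\delta_\sigma+X$. ∎

We shall use three abbreviations, each implemented by auxiliary unknowns.

1. We allow terms $X^s$ and $\delta_s$, where $s$ is a fixed nonnegative integer combination of $\varepsilon$ and $\zeta$.
2. A positive integer coefficient stands for repetition of a term.
3. We allow an inequality $\mu\le\nu$ between sums of terms if $\mu$ has no more terms than $\nu$. It stands for the equation obtained by adding new unknowns to $\mu$. Conversely, if $\mu\le\nu$ holds, then $\nu-\mu$ splits into the required number of probability measures.

To read a solution near a point $x$, define
$$\tau_\mu(x)=\int(\varepsilon-|t-x|)^+\,d\mu(t)=\hat\mu(x+\varepsilon)-2\hat\mu(x)+\hat\mu(x-\varepsilon).$$
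Then $|\tau_\mu-\tau_\nu|\le4\|\mu-\nu\|$. Hence, in an $e$-solution, a condition $\mu\le\nu$ implies
$$\tau_\mu(x)\le\tau_\nu(x)+O(e)\qquad(x\in\mathbf R).\tag{3}$$
The constant is independent of $x$, $\varepsilon$ and $\zeta$.

## 5 Counter Machines and Universality

A *two-counter machine* has finitely many states, including an initial state $q_0$ and a final state $q_f$. No transition leaves $q_f$. Each other state is of one of two types. An *increment state* has one transition, which adds one to a specified counter. A *test state* has two transitions for a specified counter: one is taken if the counter is zero, and otherwise the other is taken and subtracts one. A *configuration* $(q,a,b)$ records the state and the two counters.

We label each transition $t$ with numbers $n_0(t),\dots,n_k(t)\in\{1,2,3\}$. The *output* of a finite run is the vector whose $i$th entry is the product of $n_i(t)$ over its steps.

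**Lemma 5.1** *Let $S\subseteq\mathbf Z^{k+1}$ be a nonempty recursively enumerable set of vectors whose entries have the form $2^\alpha3^\beta$ with integers $\alpha,\beta\ge0$. There is a labelled machine whose run from $(q_0,a,0)$ ends in $(q_f,0,0)$ for every $a\ge0$, and whose outputs $s(a)$ range exactly over $S$.*

**Proof.** Take a register program that first clears all registers except the first. It then computes the member $(2^{\alpha_i}3^{\beta_i})_i$ of $S$ numbered by the first register. Finally, for each $i$, it passes $\alpha_i$ times through an instruction marked $n_i=2$ and $\beta_i$ times through one marked $n_i=3$.

Minsky's simulation [8, Chapter 14] stores the registers as exponents of primes in the first counter, and uses the second counter as work space. Other prime factors of the first counter have no effect. Precede each marked instruction by an increment and a decrement of the second counter, and put the label on that increment. All other labels are $1$. Begin by adding one to the first counter, and end by emptying both counters. ∎

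**Theorem 5.2** *For such a machine there is a system with distinguished unknowns $H,X_0,\dots,X_k$ having the following properties. Put*
$$\eta=\zeta+3\varepsilon,\qquad y_i=\tau_{X_i}(2\eta),\qquad u=\int(t-\zeta)^+\,dH(t).$$

*(i) In every $e$-solution, $y$ is within $O(e+u)$ of the convex cone generated by $S$.*

*(ii) For every $s\in S$, there is an exact solution in which $u=0$ and $y$ is a positive multiple of $s$.*

**Proof.** We represent the counter values $(a,b)$ by the point
$$x(a,b)=a\varepsilon+(b+2)\eta.$$
Thus the two counters have steps $\sigma_1=\varepsilon$ and $\sigma_2=\eta$.

Write $\mu\doteq\nu$ for the pair of conditions $\mu\le\nu+J$ and $\nu\le\mu+J$. Here $J=r(\delta_0+\delta_\varepsilon+\delta_\eta)$, and $r$ is the total number of terms in $\mu$ and $\nu$. By (3), this implies $\tau_\mu(x)=\tau_\nu(x)+O(e)$ for $x\ge2\eta$.

*The system.* There are unknowns $H,G,R,W$ with
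$$2G\le2H+G^\eta,\qquad2R\le2\delta_0+R^\eta,\qquad W\le H^{2\eta}+\delta_0.\tag{4}$$
For each $i=0,\dots,k$ there is a separate family of unknowns, consisting of $Z_q$ for every state $q$ and $Y_t$ for every transition $t$. We suppress the index $i$. We require
$$Z_q\le G^{2\eta}+\delta_0,\qquad Y_t\le G^{2\eta}+\delta_0.\tag{5}$$
If $q$ increments counter $l$ by the transition $t$, we require
$$Y_t\doteq Z_q^{\sigma_l}.\tag{6}$$
If $q$ tests counter $l$, with decrement transition $t$ and zero transition $t'$, we require
$$Z_q\doteq Y_t^{\sigma_l}+Y_{t'},\qquad Y_{t'}\le\begin{cases}R^{2\eta}+\delta_0&(l=1),\\ H^{2\eta}+\delta_0&(l=2).\end{cases}\tag{7}$$
Let $h$ be six times the number of transitions. For every state $q$, we require
$$hZ_q\doteq\sum_{t\text{ enters }q}n_i(t)Y_t+[q=q_0]\,hW,\tag{8}$$
where $[q=q_0]$ is $1$ if $q=q_0$ and $0$ otherwise. Let $X_i$ be the unknown $Z_{q_f}$ of the $i$th family.

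*Proof of (i).* If $\varepsilon=0$, then $y=0$. So assume $\varepsilon>0$, and put $\omega=e+u$. Let $a^*$ be the least integer with $a^*\varepsilon\ge\zeta+\varepsilon$, and let
$$\Omega=\{(a,b)\in\mathbf Z^2\mid0\le a<a^*,\ b\ge0\}.$$
For an unknown $X$, abbreviate $\tau_X(x(a,b))$ to $X(a,b)$. This number lies in $[0,\varepsilon]$.

**Claim 1** *The following are $O(\omega)$, uniformly in $x$:*

- *$\tau_H(x)$ for $x\ge\zeta+\varepsilon$;*
- *$\tau_G(x)$ for $x\in[\zeta+\varepsilon,\zeta+2\varepsilon]+\eta\mathbf Z$;*
- *$\tau_R(x)$ for $x\in[\varepsilon,\eta-\varepsilon]+\eta\mathbf Z$.*

*Proof of Claim.* For $x\ge\zeta+\varepsilon$ we have $(\varepsilon-|t-x|)^+\le(t-\zeta)^+$, so $\tau_H(x)\le u$. Each point of the second set is at least $\zeta+\varepsilon$ or at most $-\varepsilon$, and in the latter case $\tau_H(x)=0$. On that set, (3) and (4) give
$$\tau_G(x)\le\tfrac12\tau_G(x-\eta)+O(\omega).$$
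The set is invariant under translation by $\eta$, and $\tau_G$ is bounded. Taking the supremum proves the second estimate. The third follows in the same way, since $\tau_{\delta_0}$ vanishes on the third set.

**Claim 2** *$Z_q(a,b)$ and $Y_t(a,b)$ are $O(\omega)$ if $a\in\{-1,a^*\}$ and $b\ge0$, or if $0\le a<a^*$ and $b=-1$.*

*Proof of Claim.* At these points $x(a,b)\ge\varepsilon$. By (5), both quantities are at most $\tau_G(a\varepsilon+b\eta)+O(e)$. In the first case Claim 1 applies. In the second case $a\varepsilon-\eta\le-\varepsilon$, where $\tau_G$ vanishes.

**Claim 3** *Let $t$ leave $q$, and let $(a',b')\in\Omega$. If the machine can reach the counter values $(a',b')$ by $t$ from some $(a,b)\in\Omega$, then $Y_t(a',b')=Z_q(a,b)+O(\omega)$. Otherwise $Y_t(a',b')=O(\omega)$.*

*Proof of Claim.* For an increment, use (6) and Claim 2.

For a test, let $t$ and $t'$ be as in (7), and evaluate (7) at a point of $\Omega$. If the tested counter is zero, the term $Y_t^{\sigma_l}$ contributes $O(\omega)$ by Claim 2. If it is positive, the term $Y_{t'}$ contributes $O(\omega)$ by Claim 1 and the second condition in (7).

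This covers all cases except a decrement from $(a^*,b)$. There (7) and Claim 2 give $Y_t(a^*-1,b)\le Z_q(a^*,b)+O(e)=O(\omega)$.

We now consider bounded functions on the configurations with counters in $\Omega$. Put $z(q,a,b)=Z_q(a,b)$. Put $w(q_0,a,0)=W(a,0)$, and let $w=0$ elsewhere. Define
$$(\mathcal T_iz)(\kappa')=\sum\frac{n_i(t)}h\,z(\kappa),$$
where the sum is over the steps $\kappa\xrightarrow{t}\kappa'$ between such configurations.

Each transition contributes at most one term to this sum. Hence $\mathcal T_i$ has norm at most $1/2$ for the supremum norm. By (4) and Claim 1, $W(a,b)=O(\omega)$ for $(a,b)\in\Omega$ with $b\ge1$. Therefore (8) and Claim 3 give
$$z=\mathcal T_iz+w+O(\omega),\qquad\text{and so}\qquad z=\sum_{p\ge0}\mathcal T_i^pw+O(\omega).$$
Evaluation at $(q_f,0,0)$ yields
$$y_i=\sum_aW(a,0)\,h^{-T(a)}s_i(a)+O(\omega).$$
The sum is over those $a$ whose run stays in $\Omega$, and $T(a)$ is the length of the run. The coefficients $W(a,0)h^{-T(a)}$ are nonnegative and independent of $i$. This proves (i).

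*Proof of (ii).* Take a run with output $s$. Let its configurations be $\kappa_0,\dots,\kappa_T$ and its transitions $t_0,\dots,t_{T-1}$. Let $\varepsilon=1$, and let $\zeta$ be an integer bounding both counters throughout the run. Let $H$ be uniform on $\{0,\dots,\zeta\}$, and put
$$R=\beta\sum_{b=0}^\zeta2^{-b}\delta_{b\eta},\qquad G=\beta\sum_{b=0}^\zeta2^{-b}H^{b\eta},$$
where $\beta\le1$ normalizes the mass. The first two conditions of (4) hold, and $u=0$.

Let $x_p$ be the point representing the counters of $\kappa_p$, and let $\gamma_0>0$ be a small rational number. Give $W$ the mass $\gamma_0$ at $x_0$. In the $i$th family put $\gamma_{p+1}=\gamma_pn_i(t_p)/h$. For each $p$, add the mass $\gamma_p$ at $x_p$ to $Z_q$, where $q$ is the state of $\kappa_p$. For $p<T$, add the mass $\gamma_p$ at $x_{p+1}$ to $Y_{t_p}$. Complete all these measures to probability measures by an atom at $0$.

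The two sides of each condition $\doteq$ agree outside $\{0,\varepsilon,\eta\}$, so these conditions hold. In each remaining inequality, the right side has a unit atom at $0$ and positive mass at every other atom of the left side. Hence these inequalities hold when $\gamma_0$ is small. Finally, $y=\gamma_0h^{-T}s$. ∎

The necessity part of Theorem 1.1 is contained in the following lemma.

**Lemma 5.3** *For any $n$ and any rational forms $A_1,\dots,A_k$, the cone $\operatorname{Val}(A)$ is effectively closed.*

**Proof.** Let $Q$ be an integral box containing the evaluation points. By (F1), for each $N$ it suffices to test the functions with domain $NQ\cap\mathbf Z^n$. Choosing one alternative in every instance of (MG-EXC), we express these functions as a finite union of rational polyhedral cones. Compute generators $f$ of each cone, and list the vectors $A(f[N])$. Doing this for $N=1,2,\dots$ gives a sequence as in (1). ∎

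**Proof of Theorem 1.1.** It remains to construct the forms. We may take $n=3$, since M♮-convexity is preserved by restriction to $\mathbf Z^3\times\{0\}$ and by extension from it with the value $+\infty$.

Let $P$ be pointed and given by (1). Let $K_0$ be the convex cone generated by the $v_j$, and let $K$ be its closure. Since $P$ is pointed, $K_0$ has nonempty interior.

Define $\pi(y)=(y_1-y_0,\dots,y_k-y_0)$. Let $S$ be the set of integer vectors $s$ with entries of the form $2^\alpha3^\beta$ such that $\pi(s)\in K_0$. This set is recursively enumerable. The numbers $2^\alpha3^\beta$ with $\alpha,\beta\in\mathbf Z$ are dense in the positive reals, and $\pi$ maps the positive orthant onto $\mathbf R^k$. After clearing denominators, we see that the positive multiples of the vectors in $\pi(S)$ are dense in $K$.

Apply Lemma 5.1 and then Theorems 5.2, 4.1 and 3.3. We obtain a box $Q$ and a form $D$.

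For a probability measure $X$, the number $\Phi_X(1)$ is its mean, and $\Phi_{X+\delta_s}(1)=\int\min(t,s)\,dX(t)$. Hence
$$y_i=2\Phi_{X_i+\delta_{2\eta}}(1)-\Phi_{X_i+\delta_{2\eta-\varepsilon}}(1)-\Phi_{X_i+\delta_{2\eta+\varepsilon}}(1),$$
$$u=\Phi_H(1)-\Phi_{H+\delta_\zeta}(1).$$
We include these four point masses among the terms of the system; note that $2\eta-\varepsilon=2\zeta+5\varepsilon$. The corresponding combinations of readings give rational linear forms $E=(E_0,\dots,E_k)$ and $E_*$.

By parts (i) of the three theorems, each $F\in\mathcal M(Q)$ yields an $O(D(F))$-solution with
$$E(F)=y+O(D(F)),\qquad E_*(F)=u+O(D(F)),\qquad\operatorname{dist}(\pi(y),K)=O(D(F)+u).$$
Thus there are positive integers $\lambda_1,\lambda_2$ such that the form $D^*=\lambda_1E_*+\lambda_2D$ satisfies
$$\operatorname{dist}(\pi(E(F)),K)\le D^*(F)\qquad(F\in\mathcal M(Q)).$$
Choose an integer vector $v^*$ such that the unit ball around $v^*$ lies in $K$, and put
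$$A'(F)=\pi(E(F))+D^*(F)\,v^*.$$
The ball of radius $D^*(F)$ around $D^*(F)v^*$ lies in $K$. Hence
$$A'(F)\in K\qquad(F\in\mathcal M(Q)).\tag{9}$$
On the other hand, parts (ii) of the three theorems give, for each $s\in S$, a flow function $f$ and an even $N$ such that
$$D^*(f[N])=0,\qquad A'(f[N])=\lambda\,\pi(s)\ \text{ for some }\lambda>0.\tag{10}$$

Let $A$ be obtained from $A'$ by doubling all evaluation points, so that they become integral.

Suppose $c\in P$. Then $\langle c,\cdot\rangle\ge0$ on $K$, and (9) gives assertion (i). By (F1), (F2) and rescaling, (9) also shows that $\sum_ic_iA_i$ is valid.

Suppose $c\notin P$. By density, $\langle c,\pi(s)\rangle<0$ for some $s\in S$. Then (10) gives assertion (ii), at the scale $N/2$. Flow functions are M♮-convex, so $\sum_ic_iA_i$ is not valid. ∎

## 6 Concluding Remarks

**Remark 6.1** The quantifier over $N$ in (VAL) is essential. For any single $N$, the proof of Lemma 5.3 gives a computable polyhedral cone. By Example 2.1, the least scale at which an invalid inequality fails is not bounded by any computable function of its coefficients, even for fixed evaluation points.

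**Remark 6.2** By Lemma 5.3, the invalid inequalities in Example 2.1 can be enumerated. The valid ones therefore cannot. Hence no recursively enumerable list of valid inequalities generates all of them by nonnegative rational combinations. Thus the single axiom (MG-EXC) has no effective linear counterpart for sums of M♮-convex functions in three variables.

**Remark 6.3** Pointedness was used to obtain the dense set $\pi(S)$ and the vector $v^*$. We have not determined which cones containing a line occur. Nor have we tried to reduce the number of evaluation points, which is large.

## Appendix: Proofs

### A The Network in Theorem 3.3 (ii)

Take an exact filling, and an even $N$ such that all masses are multiples of $1/N$.

**Elements.** Each copy of $B$ receives $NL_B$ *slots*. Their weights $w$ are the positions of the atoms of $\mu_B$, with one slot for each mass $1/N$.

For each link, match the slots of its two copies so that matched slots have equal weight. Create a *helper* of weight zero for each matched pair. It belongs to the control interval on the control axis of the link.

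For each relation we have $\mu_{B_1}^s+\mu_{B_2}^t=\mu_{B_3}$ for some $s,t$. Let $C_1,C_2,C_3$ be its copies. Pair the slots of $C_1$ and $C_2$ with those of $C_3$, so that the weight in $C_3$ exceeds that of its partner by $s$ or $t$, respectively. Call these pairs *couples*. Each slot is in at most one couple.

Slots and helpers together are called *elements*. Number the intervals on each axis from left to right, and let $j(e)$ be the number of the interval to which the element $e$ belongs.

**Network.** There are a source for each axis, a vertex for each element, a vertex for each couple, and a sink. Flows $\xi$ are nonnegative integers. The arcs are as follows.

- Source $i$ is joined to each element $e$ of axis $i$, with capacity one and cost $(w(e)+\Gamma j(e))\xi$.
- Each helper is joined to its two slots at no cost.
- Each slot has one outgoing arc, of cost $\Lambda(\xi-1)^+$. It leads to the couple of the slot if there is one, and to the sink otherwise.
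- Each couple is joined to the sink with cost $\Lambda(1-\xi)^+$.

Let $f(x)$ be the minimum cost of a flow with supplies $x$. Its domain is $NQ\cap\mathbf Z^3$. All arc costs are convex, so $f$ is M♮-convex [12, Example 2.2 and Theorem A.4].

A flow *chooses* the set $I$ of elements that receive a unit directly from a source. Let $\operatorname{pen}(I)$ be the least cost of routing these units on to the sink. Then
$$f(x)=\min\{w(I)+\Gamma j(I)+\operatorname{pen}(I)\mid I\text{ has }x_i\text{ elements on axis }i\},$$
where $w(I)$ and $j(I)$ denote sums over $I$. Take
$$\Lambda>\sum_e|w(e)|,\qquad\Gamma>\sum_e|w(e)|+\max_I\operatorname{pen}(I).$$
Then every minimizer fills the intervals of each axis from left to right. We consider only such sets $I$. For them, $\Gamma j(I)$ is an affine function of $x$ on each product of intervals.

We now check that every term of $D$ vanishes for $F=f[N]/N$. All statements about $F$ refer to points of $Q\cap N^{-1}\mathbf Z^3$, which include the half-integral points.

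**Tracks without helpers.** If no helper is chosen, then $\operatorname{pen}(I)$ is $\Lambda$ times the number of couples disjoint from $I$. Suppose that, along a track of a copy $C$, no helper is chosen and the partners of all slots of $C$ are chosen. Then $\operatorname{pen}$ is constant along the track, and the slots of $C$ are taken in order of weight. The increment of $F$ over the first $k$ units is therefore
$$\Phi_{\mu_B}(k)+\Gamma j(C)k,\tag{11}$$
where $B$ is the block of $C$ and $j(C)$ is the number of its interval.

This applies to the home tracks, and to the three edges at the upper corner of the box of a relation. It also applies to the track at $(a',T_k)$ in (b). Indeed, if $C$ is engaged, then $C'$ is spare, so that $a'$ lies beyond all engaged copies on its axis.

It follows that the terms (c) vanish, that all slide defects between these tracks vanish, and that $E_\rho(F)=\rho$.

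**Relations.** In the box $C_1\times C_2\times C_3$ no helper is chosen. Up to a constant, $\operatorname{pen}(I)$ is $\Lambda$ times the number of couples of this relation disjoint from $I$. On the face where $C_3$ is full, this number is zero. Thus $F$ is separable there, and $D_2=0$.

On the middle layer, the number of chosen slots in the three copies equals the number of their couples. At every point of the layer it is possible to choose exactly one slot from each couple. Any other choice misses a couple and is worse, by the choice of $\Lambda$. If $k_1$ and $k_2$ slots are chosen from $C_1$ and $C_2$, the chosen slots of the three copies have total weight $w(C_3)-sk_1-tk_2$. Hence $F$ is affine on the layer, and $D_1=0$.

**Links.** On the rectangle of a link $C,C'$, the chosen helpers are exactly those on its control axis. Each slot is adjacent to at most one of them. If a slot of $C$ or $C'$ is in a couple, its partner is chosen, as above, so the arc of that couple costs nothing.

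Consequently, a helper of this link causes the cost $\Lambda$ if both of its slots are chosen, and no cost otherwise. The rest of the routing cost does not depend on the choices in $C$ and $C'$.

On the two edges at the lower corner, $\operatorname{pen}$ is therefore constant and (11) holds. Hence the remaining slide defects vanish. On the middle layer, an optimal choice takes exactly one slot from each matched pair, and the total weight of these slots is constant. So $F$ is affine there, and $D_1=0$.

We conclude that $D(f[N])=0$ and $E_\rho(f[N])=N\rho$. ∎

### B The Proof of Theorem 1.2

Let $n\le2$. By (F1) it suffices to consider finite-valued $f$. Lift $f$ to $\tilde f$ on the hyperplane $x_0=-x(V)$. By [12, Theorem 4.2], (MG-EXC) for $f$ is equivalent to the exchange axiom on base polyhedra for $\tilde f$.

There are at most three coordinates. So for $x\ne y$, one of $\operatorname{supp}^+(x-y)$ and $\operatorname{supp}^-(x-y)$ is a singleton. Applying the axiom to $(x,y)$ or to $(y,x)$, we see that the exchange inequality holds for every $u\in\operatorname{supp}^+(x-y)$ and every $v\in\operatorname{supp}^-(x-y)$. The same argument applies on a box. Hence the M♮-convex functions with a given box as domain form a rational polyhedral cone.

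Put $d=\chi_u-\chi_v$ in $\mathbf Z^{V\cup\{0\}}$. The exchange inequalities say that
$$\tilde f(z'+d)-\tilde f(z')\ge\tilde f(z+d)-\tilde f(z)\qquad\text{whenever }z'(u)\ge z(u),\ z'(v)\le z(v).$$
Summing over the pairs $(z+jd,z'+jd)$ for $0\le j<N$ gives the same inequality with $Nd$ in place of $d$. Thus $f[N]$ is M♮-convex.

Validity therefore needs to be tested only for $N=1$, on a box containing the evaluation points. This is a linear program, and $\operatorname{Val}(A)$ is a rational polyhedral cone.

Conversely, given rational vectors $v_1,\dots,v_m\in\mathbf R^k$, put
$$A(f)=\sum_{j=1}^m\big[f((j-1)\chi_1)-2f(j\chi_1)+f((j+1)\chi_1)\big]v_j.$$
The brackets are nonnegative, and they take arbitrary nonnegative values independently of one another. Hence $\operatorname{Val}(A)=\{c\mid\langle c,v_j\rangle\ge0\ (1\le j\le m)\}$. ∎
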